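# Any Opinions Can Be Slightly Revised So That Patient Players Learn Exact Equilibrium in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian players in a discounted repeated game with finitely many players and actions and with perfect monitoring. Any profile of priors can be revised, jointly and without reference to payoffs, with two effects. Each new prior is ε-close to the old one in norm, and it merges, or weakly merges, wherever the old one does. Under the new priors, in almost every stage game and for all sufficiently high discount factors, exact optimizers learn to predict one another, and after finitely many periods their realized play is the path of an exact Nash equilibrium.

## 1. Introduction and Conventions

An opinion with respect to which the truth is absolutely continuous eventually forecasts the entire future almost correctly (Blackwell and Dubins, 1962). Players who hold such opinions in a repeated game come to play ε-close to an ε-Nash equilibrium (Kalai and Lehrer, 1993). Kalai and Lehrer (1994) raised two questions about this result. Can the assumption of absolute continuity be relaxed? Can the conclusion be sharpened, so that play coincides with that of an approximate equilibrium instead of merely resembling it? They introduced weak merging for the first question and strong merging for the second.

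Later work found obstacles to both. Nachbar (1997, 2005) showed that, in many games, beliefs which learn a sufficiently diverse set of strategies have their best replies outside that set. Foster and Young (2001) showed that, for given discount factors and almost all payoffs close enough to matching pennies, exact optimizers who are uncertain of each other's payoffs cannot both learn to predict. Levy (2015) showed that even under absolute continuity, play may remain singular to that of every exact equilibrium.

This paper shows that a small change in the opinions removes both obstacles for patient players in almost every game. We start with arbitrary priors for any number of players, and assume nothing about their relation to one another or to the truth. We construct new priors that are as close to them in norm as desired. Whatever an old prior merges with, the new one merges with, and the same holds for weak merging. The new priors do not depend on payoffs or discount factors. Yet best replies to them generate absolutely continuous play, which becomes an exact equilibrium path in finite time. This happens whenever

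- no player has two equal stage payoffs,
- no player has an action that is optimal under every belief, and
- the repeated game has a pure equilibrium path with uniformly strict incentives.

Almost every stage game meets these conditions at all sufficiently high discount factors.

The closest earlier result is due to Noguchi (2015a). For each ε he constructs one profile of priors under which smooth, approximately optimal behavior leads to ε-Nash equilibrium. In Noguchi (2007) such priors also ε-weakly merge with a prescribed learnable set. His results cover all games and discount factors, which the Foster–Young theorem rules out for exact optimizers. Here the optimization, the equilibrium and the retained merging are all exact, and the priors can be found in every norm neighborhood. Norman (2022) observes that only optimal play needs to be learned, and obtains positive results for a class that includes coordination games. The same distinction reconciles our theorem with Nachbar's. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) obtain a grain of truth, and approximate equilibrium, for computable games by means of reflective oracles.

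The proof rests on the fact that an opinion may be changed freely after an event that refutes it. The difficulty is to bring about a refutation. Players who are repeatedly close to indifference may behave in a way that looks random, and the original opinions may describe that randomness well. Ties can be broken by perturbing beliefs, but payoffs are unknown and the perturbations must have a small sum. We show that a menu of perturbations of size η, with a number of items independent of η, breaks ties for all payoffs in a compact set. A weighting argument then shows that O(log(1/η)) uses of the menu suffice.

Several ingredients come from elsewhere. Testing a belief and replacing it upon rejection follows Foster and Young (2003) and Noguchi (2015a). Tests along history-dependent sets of dates appear in Kalai, Lehrer and Smorodinsky (1999) and Noguchi (2015b). Searching through candidate equilibria is familiar from uncoupled dynamics (Hart and Mas-Colell, 2006). The weighting argument adapts that of Littlestone and Warmuth (1994).

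Section 2 states the main theorem. Section 3 treats changes of opinion that preserve merging, and Section 4 contains the tie-breaking argument. Section 5 proves the theorem, and Section 6 applies it to patient players.

Throughout, there are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_iA_i$. A *play* is a sequence $\omega=(a^0,a^1,\dots)$ in $A$, and $h_t$ denotes its first $t$ terms. All players observe $h_t$. A profile $\sigma$ of behavior strategies induces a measure $\mu_\sigma$ on plays. The distance $\|\cdot\|$ between two probability measures is the supremum of their difference over events.

A *belief* of player $i$ is a list $b=(b_j)_{j\ne i}$ of behavior strategies of the opponents. By Kuhn's theorem this represents independent priors over their strategies. The *forecast* $b(h)$ is the resulting product distribution on $A_{-i}$, and $b|h$ is the continuation belief after $h$. A belief has *full support* if all its forecasts do. Beliefs form a compact metrizable space in the product topology.

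A *type* of player $i$ is a pair $\theta=(u,\delta)\in\mathbb R^A\times(0,1)$. It is *tie-free* if $u$ is one-to-one. Its payoff from date $t$ on, and its minmax level, are

$$W^t(\omega)=(1-\delta)\sum_{s\ge0}\delta^su(a^{t+s}),\qquad m=\min_y\max_{a_i}u(a_i,y),$$

where $y$ ranges over product distributions on $A_{-i}$. Let $V(b)$ be the highest expected payoff against $b$. Then $V(b)\ge m$ and $V(b)=\max_{a_i}Q(b,a_i)$, where

$$Q(b,a_i)=\sum_{a_{-i}}b(\emptyset)(a_{-i})\,\big[(1-\delta)u(a)+\delta V(b|a)\big].\tag{1}$$

An action is *κ-optimal* against $b$ at $h$ if $Q(b|h,a_i)\ge V(b|h)-\kappa$, and *optimal* if this holds with $\kappa=0$. We add the player's index or the type to the notation when needed.

Discounting gives two standard facts for every compact set $K$ of types.

**(C1)** $Q$ is Lipschitz in $\theta\in K$, uniformly in the belief and the action.

**(C2)** For each $\rho>0$ there are $L$ and $\zeta>0$ with the following property. If two beliefs differ by at most $\zeta$ at every history of length at most $L$, then their $Q$-values differ by at most $\rho$ for every $\theta\in K$.

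We also use two facts from probability.

**(P1)** If $E_t$ is determined by $h_{t+1}$, then almost surely $\sum_t\mu(E_t\mid h_t)<\infty$ on the plays where only finitely many $E_t$ occur. This is Lévy's conditional Borel–Cantelli lemma.

**(P2)** Suppose that dates, and an event at each of them, are selected on the basis of the past. The probability that the first $N$ selected events all have conditional probability at most $1-\alpha$, and all occur, is at most $(1-\alpha)^N$.

## 2. Revisions of Opinions

**Definition 1:** A belief $b$ of player $i$ *merges under* $\sigma$ if $\mu_\sigma\ll\mu_{\sigma_i,b}$. It *weakly merges under* $\sigma$ if $\|b(h_t)-\sigma_{-i}(h_t)\|\to0$ with $\mu_\sigma$-probability one.

These are the notions of Kalai and Lehrer (1994) for the information sequence generated by $h_t$. They show that absolute continuity is equivalent to merging of posteriors in norm, and that one-period forecasts suffice to define weak merging.

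**Definition 2:** A belief $g$ of player $i$ is an *ε-revision* of a belief $\beta$ if

1. $\|\mu_{\sigma_i,g}-\mu_{\sigma_i,\beta}\|\le\varepsilon$ for every strategy $\sigma_i$;
2. $g$ merges under every profile under which $\beta$ merges;
3. $g$ weakly merges under every profile under which $\beta$ weakly merges.

Condition 1 covers all events, including those in the infinite future. Conditions 2 and 3 say that nothing the player could learn is lost, whichever strategy he uses.

**Definition 3:** Given the players' types, a play $\omega$ is an *equilibrium path* if

$$\inf_{i,\ t,\ a_i\ne a_i^t}\Big[W_i^t(\omega)-(1-\delta_i)u_i(a_i,a^t_{-i})-\delta_im_i\Big]\ge0.\tag{2}$$

It is a *strict* equilibrium path if the infimum is positive.

Such a play is generated by an exact Nash equilibrium of the repeated game: follow $\omega$, and minmax the first unilateral deviator forever.

**Definition 4:** A profile of types is *admissible* if all types are tie-free, no player has an action that is optimal at the initial history against every belief, and a strict equilibrium path exists.

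Call a play *possible* under a profile $f$ if each of its initial segments has positive $\mu_f$-probability.

**Theorem 1:** Let $\beta^1,\dots,\beta^n$ be any beliefs of the players, and let $\varepsilon>0$. There are full-support beliefs $g^1,\dots,g^n$, with $g^i$ an ε-revision of $\beta^i$, that have the following property. For every admissible profile of types, and every profile $f$ in which each $f_i$ is a best reply to $g^i$,

(i) every $g^i$ merges under $f$;

(ii) every play possible under $f$ is a strict equilibrium path from some date on.

If $f$ is pure, the distribution of future play therefore coincides, after finitely many periods, with that of an exact Nash equilibrium. If players randomize among optimal actions, (ii) is a statement about the realized play.

The proof occupies the next three sections. We take $\varepsilon<1$ throughout.

## 3. Merging Preserved

For two beliefs of the same player, define the following function of the play:

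$$D(b,b')=\sum_t\|b(h_t)-b'(h_t)\|.$$

**Lemma 1:** Let $P=\mu_{\sigma_i,\beta}$ and $P'=\mu_{\sigma_i,g}$. For every $r>0$,

$$\|P-P'\|\le r+P\big(D(g,\beta)>r\big).\tag{3}$$

If $g$ has full support and $D(g,\beta)<\infty$ $P$-almost surely, then $P\ll P'$.

**Proof:** Put $d_t=\|g(h_t)-\beta(h_t)\|$. Couple the two processes so that, if they agree before date $t$, they separate at $t$ with conditional probability $d_t$. The probability of separating at a date with $d_0+\dots+d_t\le r$ is at most $r$. Separation at any other date implies $D(g,\beta)>r$ for the $P$-process. This proves (3).

Now let $P(B)>0$. For some $T$, the event $B'=B\cap\{\sum_{t\ge T}d_t\le1/4\}$ has positive probability. By martingale convergence there is a history $h$, of length at least $T$, with $P(h)>0$ and $P(B'\mid h)>3/4$. Apply (3) to the continuations after $h$, with $r=1/4$. It gives $P'(B\mid h)>1/4$. Full support gives $P'(h)>0$, so $P'(B)>0$. //

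The next lemma makes a belief learn a given pure strategy profile, even when the opponents adopt it only after a delay.

**Lemma 2:** Let $\beta$ be a belief of player $i$, let $c$ be a profile of pure strategies of his opponents, and let $0<\varepsilon<1$. There is a full-support belief $\varphi$ such that:

(a) under each $\mu_{\sigma_i,\beta}$, the sum $D(\varphi,\beta)$ is almost surely finite, and it exceeds $\varepsilon$ with probability at most $\varepsilon$;

(b) $\varphi$ weakly merges under every profile under which $\beta$ does;

(c) $\sum_t[1-\varphi(h_t)(a^t_{-i})]<\infty$ on every play in which the opponents eventually follow $c$.

**Proof:** Put $q(h)=1-\beta(h)(c(h))$. Divide each play into consecutive *runs*, a run ending at each date at which some opponent departs from $c$. Suppose $h$ lies in the $k$-th run, and let $q_1,\dots,q_s$ be the values of $q$ at the earlier dates of that run. Replace $\beta(h)$ by the point mass at $c(h)$ if both

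$$\prod_{r\le s}(1-q_r)\le\varepsilon2^{-k}\tag{4}$$

and

$$q(h)\le1/k,\quad\text{or at least $k$ of the numbers $q_r$ are at least }q(h)/2.\tag{5}$$

A replacement moves the forecast by $q(h)$. To obtain $\varphi$, mix each component of the resulting forecast at date $t$ with the uniform distribution, giving the latter weight $\varepsilon2^{-t-1}/n$. The mixing contributes at most $\varepsilon$ to $D$.

(a) Under $\mu_{\sigma_i,\beta}$, take the indicator that run $k$ survives its first $s$ dates, and divide it by the product in (4). This is a nonnegative supermartingale starting at 1. By the maximal inequality, run $k$ contains a replacement with probability at most $\varepsilon2^{-k}$. Hence the probability of any replacement is at most $\varepsilon$, and almost surely only finitely many runs contain one. A finite run contributes a finite amount to $D$. By (P1), so does an infinite run, almost surely.

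(b) Suppose $\beta$ weakly merges under $\sigma$. On almost every play with an infinite run, (P1) shows that the distance between $\sigma_{-i}(h_t)$ and the point mass at $c(h_t)$ tends to zero. Replacements are therefore harmless there.

Consider plays with infinitely many runs, and fix a rational $\rho>0$. By (5), a replacement of size at least $\rho$ in run $k>1/\rho$ requires the run to have survived $k$ dates with $q\ge\rho/2$. Almost surely, at all sufficiently late such dates the true probability of a departure is at least $\rho/4$. By (P2), run $k$ survives $k$ dates of the latter kind with probability at most $(1-\rho/4)^k$. By the Borel–Cantelli lemma, the sizes of the replacements tend to zero almost surely.

(c) Let run $k$ be infinite. If (4) never holds in it, then $\sum_tq(h_t)<\infty$. Otherwise (4) holds from some date on. Condition (5) fails at most $k$ times in the run for each dyadic interval $(2^{-v-1},2^{-v}]$ of values of $q$, and only the finitely many intervals that meet $(1/k,1]$ matter. So all late forecasts are replaced. In both cases the sum is finite. //

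## 4. Predictable Departures

This section concerns a single player $i$. The first lemma gives beliefs under which no tie-free type expects to be held to his minmax level. It will turn asymptotic optimality into exact equilibrium.

**Lemma 3:** For every $\zeta>0$ there is a compact set $\Lambda(\zeta)$ of beliefs such that:

(a) membership depends only on the forecasts at histories of length less than $|A|$;

(b) any belief can be moved into $\Lambda(\zeta)$ by replacing each of these forecasts with a full-support forecast at distance at most $\zeta$;

(c) $\min_{b\in\Lambda(\zeta)}V(b)>m$ for every tie-free type.

**Proof:** A proper linear subspace of $\mathbb R^{A_{-i}}$ meets the set of product distributions in a relatively nowhere dense set. Choosing points one at a time, we can therefore find disjoint finite sets $Y_0,\dots,Y_{|A|-1}$ of full-support product distributions with two properties. Each set is $\zeta$-dense among product distributions, and any $|A_{-i}|$ points of their union are linearly independent. Let $\Lambda(\zeta)$ consist of the beliefs whose forecasts at histories of length $t<|A|$ lie in $Y_t$. Compactness, (a) and (b) are immediate.

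Suppose $V(b)=m$ for some $b\in\Lambda(\zeta)$. Let $a_i$ be a stage best reply to $b(\emptyset)$. By (1) and full support, it earns exactly $m$ against $b(\emptyset)$, and $V(b|(a_i,a_{-i}))=m$ for every $a_{-i}$. Repeating this argument gives forecasts $y_t\in Y_t$, for $t<|A|$, against each of which a stage best reply earns $m$.

Some action is a best reply to at least $|A_{-i}|$ of these forecasts. By linear independence it earns $m$ against every $a_{-i}$, which is impossible for a tie-free type. Thus $V>m$ on $\Lambda(\zeta)$, and (c) follows by compactness. //

The second lemma supplies the menu of perturbations. The number of items does not depend on their size $\eta$, and their effect is at least polynomial in $\eta$.

**Lemma 4:** Let $K$ be a compact set of tie-free types. There are integers $\ell,J,d$ and a number $\gamma>0$ with the following property. For each $\eta\in(0,1)$ there is $\zeta>0$ such that every full-support belief $b$ has full-support *probes* $b^0,\dots,b^J\in\Lambda(\zeta)$ satisfying:

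(a) each probe differs from $b$ only at histories of length less than $\ell$, and there by at most $n\eta$;

(b) $\max_rV(b^r)\ge V(b^0)+\gamma\eta^d$ for every type in $K$.

**Proof:** Choose $\Delta>0$ and $\ell\ge|A|$ so that, throughout $K$,

$$(1-\delta)|u(a)-u(a')|\ge\Delta\quad(a\ne a'),\qquad\delta^\ell(\max u-\min u)\le\Delta/4.$$

Let $X$ be the product of the mixed-action simplices of the opponents, with one factor for each opponent and each history of length less than $\ell$. Let $d$ be the number of factors, $x^1,\dots,x^J$ the vertices of $X$, and $x^0$ their average. Write $\bar x\in X$ for the corresponding coordinates of $b$, and $b[x]$ for $b$ with those coordinates replaced by $x$. Provisionally set

$$b^r=b[(1-\eta)\bar x+\eta x^r],\qquad r=0,\dots,J.$$

Fix a type in $K$. Let $\pi$ be a pure strategy that takes an optimal action against $b^0$ at every history, and let $F(x)$ be its payoff against $b[x]$. The function $F$ is affine in each factor of $X$. We claim that

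$$\operatorname{osc}F:=\max F-\min F\ge\Delta/2.\tag{6}$$

Let $\underline v=\max_{a_i}\min_{a_{-i}}u(a)$, and let $a_i=\pi(\emptyset)$. Choose profiles $a^+,a^-$ of the opponents with $(1-\delta)[u(a_i,a^+)-u(a_i,a^-)]\ge\Delta$. After $(a_i,a^-)$, the opponents can hold the pure strategy $\pi$ to at most $\underline v$ at every date. After $(a_i,a^+)$, optimality gives $\pi$ an expected payoff of at least $\underline v$ against $b^0$, so it earns at least $\underline v$ against some sequence of the opponents' actions.

We thus have two sequences against which the payoffs of $\pi$ differ by at least $\Delta$. Vertices of $X$ that prescribe their first $\ell$ terms reproduce these payoffs to within $\Delta/4$ each. This proves (6).

Put $G(x)=F((1-\eta)\bar x+\eta x)$. In each factor of $X$ we have the identity

$$x=\frac1\eta\big[(1-\eta)\bar x+\eta x\big]-\frac{1-\eta}\eta\big[(1-\eta)\bar x+\eta\bar x\big].$$

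Expanding factor by factor expresses $F(x)$ as an affine combination of values of $G$, with coefficients whose absolute values sum to at most $(2/\eta)^d$. Hence $\operatorname{osc}G\ge(\eta/2)^d\operatorname{osc}F$.

The function $G$ attains its extremes at vertices, and $G(x^0)$ is its average over the vertices. Also $G(x^0)=V(b^0)$ and $G(x^r)\le V(b^r)$. Therefore

$$\max_rV(b^r)-V(b^0)\ge\frac{\operatorname{osc}G}{J}\ge2\gamma\eta^d,\qquad\text{where }\gamma=\frac{\Delta}{2^{d+2}J}.$$

Finally, move each $b^r$ into $\Lambda(\zeta)$. By (C2) we can take $\zeta\le\eta$ so small, independently of $b$, that values change by at most $\gamma\eta^d/2$ on $K$. Both (a) and (b) follow. //

Fix a pure strategy $c$ of player $i$. He *departs* at date $t$ if $a_i^t\ne c(h_t)$. A *rule* is a set $R$ of histories, understood as predicting a departure whenever $h_t\in R$. A rule is *$N$-confirmed* once it has made $N$ predictions and its first $N$ predictions have all been correct. From now on, let

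$$\alpha=\frac1{2|A|}.$$

The following proposition is the main step. After a small change in his belief, a nearly optimizing player either eventually follows $c$, or departs from it so predictably that this would be unlikely if $c$ always had probability at least $\alpha$.

**Proposition 1:** Let $K$ be a nonempty compact set of tie-free types, $b$ a full-support belief, $c$ a pure strategy of the player, and $0<\varepsilon<1$. There are a full-support belief $b'$, a stopping time $\tau$ (with $\{\tau\le t\}$ determined by $h_t$), a finite family $\mathcal R$ of rules, an integer $N$, and numbers $\kappa,\zeta>0$ such that:

(a) $D(b',b)\le\varepsilon$ on every play;

(b) $|\mathcal R|(1-\alpha)^N\le\varepsilon$;

(c) if $\tau<\infty$, and for some type in $K$ all the player's actions before date $\tau$ are κ-optimal against $b'$, then some rule in $\mathcal R$ is $N$-confirmed by the history $h_\tau$;

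(d) on every play with $\tau=\infty$, at all sufficiently late dates the player follows $c$, $b'(h_t)=b(h_t)$, and $b'|(h_t,a)\in\Lambda(\zeta)$ for every $a$ with $a_i\ne c(h_t)$.

**Proof:** Apply Lemma 4 with an $\eta$ to be chosen in Step 3. Let $\delta_0$ be the smallest discount factor in $K$, and put $\kappa=\delta_0\gamma\eta^d/8$.

By (C1), there is a finite set $Z\subset K$ such that each type in $K$ has all its $Q$-values within $\kappa/2$ of those of some $z\in Z$, and $|Z|$ is bounded by a polynomial in $1/\eta$. By (C2), choose $L\ge\ell$ so that beliefs agreeing at all histories of length at most $L$ have $Q$-values within $\kappa/2$ on $K$.

*Step 1: Selecting probes.* An *option* is a map from $A$ to $\{0,\dots,J\}$. At a history $h$, it specifies a probe of $b|(h,a)$ for each profile $a$ at which the player departs. The number of options, $I=(J+1)^{|A|}$, does not depend on $\eta$. A *selection* $s$ assigns an option to every history.

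Define a belief $B(s,h)$ for the continuation after $h$. It follows $b$ up to and including the date of the player's first departure from $h$ onward. If that departure occurs at $h'$, with profile $a$, it then follows forever the probe that $s(h')$ specifies for $a$. Put

$$\Gamma(s,h,z)=\max_{a_i\ne c(h)}Q\big(B(s,h),a_i;z\big)-Q\big(B(s,h),c(h);z\big).\tag{7}$$

Say that $z$ is *decided* at $h$ if $|\Gamma(s,h,z)|\ge4\kappa$.

We claim that for any positive weights $w$ on $Z$ there is a selection $s_w$ under which, at every history, the decided types carry at least a fraction $1/I$ of the total weight.

The first term in (7) depends on $s$ only through $s(h)$. The second depends only on the options at proper extensions of $h$. By Lemma 4, for each $z$ there are two options at $h$ whose first terms differ by at least $8\kappa$: one always uses probe 0, and the other always uses the probe best for $z$. Whatever the later options are, one of these two makes $z$ decided. Consequently some single option makes at least a fraction $1/I$ of the weight decided.

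For each $T$, choose options arbitrarily at histories longer than $T$, and then choose them backward in this manner. A subsequence of these selections converges pointwise to a selection $s_w$. By (C2), a type undecided at $h$ under $s_w$ is also undecided there far along the subsequence. Since $Z$ is finite, $s_w$ has the claimed property.

*Step 2: Defining the belief and the rules.* Let $N$ and $M$ be the least positive integers with

$$|Z|(1-\alpha)^N\le\varepsilon,\qquad|Z|\Big(1-\frac1{2I}\Big)^M\le2^{-N}.\tag{8}$$

Initially all weights equal 1 and the history is *active*. At an active history $h$, set $b'(h)=b(h)$. If the player follows $c$, the next history is active, with the same weights $w$.

If he departs, with profile $a$, call this a *counted departure*. For the next $L$ dates, $b'$ follows the probe specified by $s_w(h)$ for $a$. The history then becomes active again, with the weight of every type that was decided at $h$ under $s_w$ divided by two.

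Let $\tau$ be the date following the $M$-th counted departure. At that departure the weights are updated as before, but the probe is followed forever and no further history is active.

For $z\in Z$, let $R_z$ be the set of active histories $h$ at which $\Gamma(s_w,h,z)\ge4\kappa$, where $w$ is the current weight vector. Let $\mathcal R=\{R_z:z\in Z\}$.

*Step 3: Verification.* By (8), both $N$ and $M$ are $O(\log(1/\eta))$ as $\eta\to0$. Each counted departure changes at most $\ell$ forecasts, so

$$D(b',b)\le M\ell n\eta=O\big(\eta\log(1/\eta)\big).$$

Choose $\eta$ small enough for (a). Part (b) follows from (8). If $\tau=\infty$, all late histories are active and the player follows $c$ at them, which gives (d).

For (c), let $z\in Z$ approximate the player's type. At an active history $h$, the beliefs $b'|h$ and $B(s_w,h)$ agree at all histories of length at most $L$. So the player's own gain from his best departure, computed under $b'$, is within $2\kappa$ of $\Gamma(s_w,h,z)$. A κ-optimal action is therefore a departure when $\Gamma\ge4\kappa$, and equals $c(h)$ when $\Gamma\le-4\kappa$. In particular, all predictions of $R_z$ are correct.

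Each counted departure multiplies the total weight by at most $1-1/(2I)$. After $M$ of them, (8) shows that the weight of $z$ is at most $2^{-N}$. Thus $z$ was decided at no fewer than $N$ counted departures. At these dates $\Gamma\le-4\kappa$ is impossible, so $R_z$ made a prediction at each. Hence $R_z$ is $N$-confirmed. //

## 5. Exact Equilibrium

We now prove Theorem 1.

*Step 1: Scripts.* A *script* consists of a play $p=(p^t)$, a product distribution $y^i$ on $A_{-i}$ for each player $i$, and a belief $e^{i,a_i}$ for each player $i$ and each action $a_i$. It *fits* a profile of types if no $a_i$ is optimal at the initial history against $e^{i,a_i}$, and

$$\inf_{i,\ t,\ a_i\ne p_i^t}\Big[W_i^t(p)-(1-\delta_i)u_i(a_i,p^t_{-i})-\delta_i\max_{a_i'}u_i(a_i',y^i)\Big]>0.\tag{9}$$

Every admissible profile is fitted by some script, and the profiles fitted by a given script form an open set. By the Lindelöf property, countably many scripts suffice for all admissible profiles. Arrange them in a sequence in which each appears infinitely often.

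*Step 2: Construction of the beliefs.* Read player indices modulo $n$. Let $c_j(h)$ be an action of player $j$ that is most likely under $\beta^{j+1}_j(h)$. Here and below, ties are resolved by a fixed order. Apply Lemma 2 to $\beta^i$, $c_{-i}$ and $\varepsilon/8$, obtaining $\varphi^i$.

Let $K_1\subset K_2\subset\cdots$ be nonempty compact sets whose union is the set of tie-free types, and put $\varepsilon_k=\varepsilon2^{-k}/8$. To *tremble* a forecast made at calendar date $t$ is to mix each component with the uniform distribution, giving the latter weight $2^{-t}$.

The history is divided into *cycles* $k=1,2,\dots$. Each begins when the previous one ends, and a cycle may last forever. Cycle $k$, beginning at a history $h^*$, uses the $k$-th script and has up to three stages.

**Stage 1.** For each player $j$, apply Proposition 1 to $K_k$, $\varphi^j|h^*$, $c_j|h^*$ and $\varepsilon_k$, counting dates from $h^*$. This gives $b'_j,\tau_j,\mathcal R_j,N_j,\kappa_j$. Player $j$ forecasts according to $b'_j$.

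If $\tau=\min_j\tau_j$ is finite, the stage continues through date $\tau+L'$ and then ends. Here $L'$ is chosen so that beliefs agreeing at histories of length at most $L'$ have $Q$-values within $\min_j\kappa_j/2$ on $K_k$.

Let $j$ be the first player with $\tau_j=\tau$. If no rule in $\mathcal R_j$ was $N_j$-confirmed by $h_\tau$, the cycle ends. Otherwise player $i=j+1$ is *released*, and Stage 2 begins.

**Stage 2.** Choose $N'$ with $(1-\alpha)^{N'}\le\varepsilon_k$. The stage consists of $N'$ blocks for each player $l\ne i$, and each block lasts $k$ dates.

At the start of a block for $l$, let $a_i$ be the action of $i$ that is currently most likely under $\beta^l_i$. The block predicts that $i$ will not play $a_i$ at its first date. During the block, player $i$ forecasts according to $e^{i,a_i}$, started afresh and trembled. Every other player $j$ forecasts according to $\varphi^j$.

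If any of the predictions fails, the cycle ends after the last block. Otherwise all players are released, and Stage 3 begins.

**Stage 3.** As long as everybody has followed $p$ since the start of the stage, each player forecasts, with trembles, that his opponents will continue along $p$.

After the first departure from $p$, player $i$ takes the belief that his opponents always play $y^i$, trembles it, and moves it into $\Lambda(1/k)$. He holds this belief for $k+|A|$ dates, and then the cycle ends.

This defines full-support beliefs $g^1,\dots,g^n$ at all histories, without reference to the actual types.

*Step 3: Each $g^i$ is an ε-revision.* Fix $i$ and a profile $\sigma$. Player $i$ is first released in a cycle only after a series of correct predictions. Each says that an opponent will avoid the action which $\beta^i$ regards as his most likely one. The series belongs either to a rule in $\mathcal R_{i-1}$ or to the blocks for $i$ in Stage 2.

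Let $E_k$ be the event that one of these series succeeds in cycle $k$ although each avoided action had conditional $\sigma$-probability at least $\alpha$. Condition on the history at the start of the relevant stage. Then (P2) and Proposition 1(b) give

$$\mu_\sigma(E_k)\le2\varepsilon_k.\tag{10}$$

Suppose $\beta^i$ weakly merges under $\sigma$. An opponent's most likely action has $\beta^i$-probability at least $2\alpha$, so almost surely it has $\sigma$-probability at least $\alpha$ at all late dates. A release in a sufficiently late cycle $k$ then implies $E_k$. By (10) and the Borel–Cantelli lemma, player $i$ is almost surely released only finitely often.

A cycle $k$ in which he is not released contributes at most $\varepsilon_k$ to $D(g^i,\varphi^i)$. Any finite cycle contributes a finite amount. The remaining possibility is an infinite Stage 3. In that case $g^i(h_t)$ and, by (P1), $\sigma_{-i}(h_t)$ are almost surely at summable distances from the point mass at $a^t_{-i}$. We conclude that, $\mu_\sigma$-almost surely,

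$$D(g^i,\varphi^i)<\infty\quad\text{or}\quad D(g^i,\sigma_{-i})<\infty.\tag{11}$$

Together with Lemma 2(b), this proves condition 3 of Definition 2.

Now take $\sigma=(\sigma_i,\beta^i)$. By (11) and Lemma 2(a), $D(g^i,\beta^i)$ is almost surely finite. Lemma 1 gives $\mu_{\sigma_i,\beta^i}\ll\mu_{\sigma_i,g^i}$ for every $\sigma_i$, which proves condition 2.

Under this $\sigma$, every release of $i$ in cycle $k$ implies $E_k$. So he is ever released with probability at most $\varepsilon/4$. If he is never released, then $D(g^i,\varphi^i)\le\varepsilon/8$. With Lemma 2(a), this gives

$$\mu_\sigma\big(D(g^i,\beta^i)>\varepsilon/4\big)\le3\varepsilon/8.$$

Inequality (3) now proves condition 1.

*Step 4: Some cycle lasts forever.* Fix admissible types, best replies $f$, and a play possible under $f$. Since $g^i$ has full support, every initial segment of the play has positive probability under $(f_i,g^i)$. Thus every action of player $i$ along the play is optimal against $g^i$.

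Fix a script in our sequence that fits the types. Take a large $k$ such that cycle $k$ uses this script and $K_k$ contains every player's type. We show that cycle $k$, if reached, does not end. Note that it begins no earlier than date $k-1$, so its trembles vanish as $k\to\infty$.

At each history $h$ of Stage 1 before $\tau$, the continuations of $g^j$ and $b'_j$ agree at all histories of length at most $L'$. Player $j$'s actions are therefore $\kappa_j$-optimal against $b'_j$. By Proposition 1(c), either Stage 1 lasts forever or Stage 2 is reached.

At the start of a block in Stage 2, player $i$'s continuation belief agrees with $e^{i,a_i}$ for $k$ dates, apart from trembles. By (C2), the action $a_i$ is not optimal when $k$ is large. So all predictions succeed and Stage 3 is reached.

In Stage 3, consider the belief that the opponents follow $p$ until somebody departs, and play $y^i$ forever afterward. By (9), under this belief the prescribed action is better than every other action by a margin independent of the date. Along $p$, the actual continuation belief differs from this one, during the next $k$ dates, by amounts that tend to zero uniformly as $k\to\infty$. By (C2), for large $k$ the prescribed action is uniquely optimal. Nobody departs, and Stage 3 lasts forever.

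*Step 5: Merging and equilibrium.* By Step 4, every possible play ends in an infinite Stage 1 or an infinite Stage 3. This may happen in an early cycle whose script does not fit the types, so we use only the construction itself.

In an infinite Stage 1, apply Proposition 1(d) and Lemma 2(c). In an infinite Stage 3, apply the definition of that stage and Lemma 3(a). In both cases, for each player $i$,

$$\sum_t\big[1-g^i(h_t)(a^t_{-i})\big]<\infty,\tag{12}$$

and there is $\zeta>0$ such that, for all large $t$,

$$g^i|\big(h_t,(a_i,a^t_{-i})\big)\in\Lambda(\zeta)\qquad\text{whenever }a_i\ne a_i^t.\tag{13}$$

A possible play eventually follows either $c$ or the path of one of the scripts. Hence there are only countably many possible plays, and they carry $\mu_f$. If such a play has positive $\mu_f$-probability, then $\prod_tf_i(h_t)(a_i^t)>0$. By (12) and full support, $\prod_tg^i(h_t)(a^t_{-i})>0$ as well. Thus $\mu_f\ll\mu_{f_i,g^i}$, which is (i).

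For (ii), fix a possible play $\omega$ and a player $i$, and put $v_t=V_i(g^i|h_t)$. Optimality, (1) and (12) give

$$v_t=(1-\delta_i)u_i(a^t)+\delta_iv_{t+1}+o(1).$$

The sequence $v_t$ is bounded, so iterating shows that $v_t-W_i^t(\omega)\to0$.

Let $\lambda_i=\min_{\Lambda(\zeta)}V_i-m_i$, which is positive by Lemma 3(c). Since $v_t$ is at least the $Q$-value of any other action, (12) and (13) give

$$W_i^t(\omega)\ge(1-\delta_i)u_i(a_i,a^t_{-i})+\delta_i(m_i+\lambda_i)-o(1)\qquad(a_i\ne a_i^t).\tag{14}$$

From some date on, every expression in (2) is therefore at least $\min_i\delta_i\lambda_i/2$. This proves (ii) and completes the proof of Theorem 1. //

## 6. Patient Players

We use the following result of Harsanyi (1973). Outside a closed Lebesgue-null set of finite games, every Nash equilibrium is *quasi-strict*: each player assigns positive probability to all his pure best replies.

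**Lemma 5:** For every stage game $u=(u_1,\dots,u_n)$ outside a closed null set, there is $\bar\delta(u)<1$ such that the profile of types is admissible whenever all $\delta_i>\bar\delta(u)$.

**Proof:** Assume that all equilibria of $u$ are quasi-strict. Assume also that, for every nonempty set $S$ of players, the vectors $(u_i(a))_{i\in S}$ at any $|S|+1$ distinct profiles $a$ are affinely independent. These assumptions exclude a closed null set. The second implies that there are no ties.

Against uniformly mixing opponents, every action of player $i$ earns less than $\max u_i$. Hence $m_i<\max u_i$. Given $a_i$, consider a belief under which opening with $a_i$ is followed by minmaxing forever, while after any other opening the opponents forever play their part of $i$'s favorite profile. For $\delta_i$ near 1, $a_i$ is not optimal against this belief.

It remains to find a strict equilibrium path. Suppose first that some convex combination of the payoff vectors exceeds $m=(m_i)$ in every coordinate. Take one with rational weights, and a periodic play with those frequencies. As $\delta_i\to1$, the payoff $W_i^t$ tends to $i$'s average over the period, uniformly in $t$. The infimum in (2) is then positive for all sufficiently high discount factors.

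Otherwise, separation gives a nonzero vector $\xi\ge0$ with $\xi\cdot u(a)\le\xi\cdot m$ for all $a$. Let $S$ be the support of $\xi$, and let $x$ be a stage equilibrium. Since $u_i(x)\ge m_i$ for all $i$, we have $u_i(x)=m_i$ for $i\in S$, and $\xi\cdot u(a)=\xi\cdot m$ on the support of $x$. By affine independence, that support has at most $|S|<2^{|S|}$ elements. So some $i\in S$ plays a pure action $a_i$.

By quasi-strictness, $a_i$ is the only best reply to $x_{-i}$, and hence to every nearby product distribution $y$. For such $y$,

$$u_i(a_i,y)\ge m_i=u_i(a_i,x_{-i}).$$

Consider the product of the simplices spanned by the opponents' supports. On it, $u_i(a_i,\cdot)$ is affine in each coordinate, hence harmonic, and it has an interior local minimum at $x_{-i}$. It is therefore constant there. Since there are no ties, $x_{-i}$ must be pure.

Thus $x$ is a pure stage equilibrium, and it is strict because there are no ties. Its repetition is a strict equilibrium path for all discount factors. //

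Combining Theorem 1 and Lemma 5 gives the result announced in the title.

**Theorem 2:** For any beliefs and any $\varepsilon>0$, there is one profile of ε-revisions with the following property. For every stage game $u$ outside a closed null set, all discount factors above $\bar\delta(u)$, and all best replies to the revised beliefs, every player's belief merges with the actual play. Moreover, with probability one the play is the path of an exact Nash equilibrium from some date on.

**Remark 1:** Patience is not always needed. Suppose a tie-free stage game has a pure equilibrium and no player has a dominant action. Then Theorem 1 applies at all discount factors, since history-independent beliefs already show that no action is always optimal.

**Remark 2:** Let $\beta^i$ give positive weight to each member of a prescribed countable family of opponents' strategies, such as the computable ones. Then $g^i$ merges with that whole family, whatever player $i$ does. It also merges with the play of the best replies in each of the uncountably many admissible games. Likewise, if $\beta^i$ weakly merges with all i.i.d. opponents, as the Dirichlet prior behind fictitious play does, then so does $g^i$.

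**Remark 3:** The existence of an equilibrium path cannot be dropped from Theorem 1. Suppose full-support beliefs weakly merge under a profile of pure best replies. The derivation of (14) remains valid with $\lambda_i=0$, so every limit of increasingly late tails of the play satisfies (2). Furthermore, the theorem of Foster and Young (2001) shows that $\bar\delta(u)$ cannot be chosen independently of $u$.

**Remark 4:** The revisions are constructed jointly, so $g^i$ depends on all the original beliefs. They are small before play begins, but may be large after histories that the original belief considered unlikely. This is unavoidable when the original belief is dogmatically wrong. The theorems give no bound on the date at which equilibrium begins.
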